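# Patient Choice from Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a decision maker (DM) who builds her consideration set optimally ends up with the best alternative in it. We use the model of Fershtman and Pavan (2020), with one alternative per search, nondecreasing search costs, and Gaussian payoff noise. Qualities are positive and drawn independently from a Lipschitz density bounded away from zero on a compact interval. With a fixed set, the probability of settling on the best alternative tends to one as the DM becomes patient. With an endogenous set, this happens if and only if the $m$-th search costs at least $(\log m)^{1-o(1)}$. If it costs $(\log m)^{\gamma+o(1)}$ with $0<\gamma<1$, the probability tends to $\gamma\log(1/\gamma)/(1-\gamma)$. The rank of the chosen alternative then has an explicit limit law that depends on neither the prior nor the noise variance. When the search technology is stationary, the rank tends to infinity in probability.

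## 1 Introduction

Theories of limited attention usually divide a decision into two stages. A decision maker (DM) first forms a consideration set, and then picks its best element. Mistakes are attributed to the first stage: if a better alternative was passed over, it must not have been considered.

Fershtman and Pavan (2020) derive the consideration set from an optimal learning problem, in which the DM alternates between exploring the alternatives she knows and searching for new ones. This paper asks whether their DM obeys the second half of the two-stage description. Does she eventually settle on the best alternative she has considered?

Take a firm that tries out suppliers. Each order gives a noisy reading of a supplier's quality, and the firm can always pay to locate another supplier. An impatient firm may drop its best supplier after some bad luck. With a fixed list of suppliers, patience removes this risk. With an endogenous list, patience also makes the list longer and the firm more demanding.

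We determine the net effect when payoffs are Gaussian, each search brings one alternative, and qualities are independent draws from a positive Lipschitz density on a compact interval of positive numbers. The answer depends only on how fast the nondecreasing cost $c_m$ of the $m$-th search grows. If $c_m=(\log m)^\gamma$ for large $m$, then, as the discount factor $\delta$ tends to one,

$$
\Pr(\text{the DM settles on the best alternative considered})\longrightarrow
\begin{cases}
0 & \gamma=0,\\[2pt]
\dfrac{\gamma\log(1/\gamma)}{1-\gamma} & 0<\gamma<1,\\[6pt]
1 & \gamma\ge 1.
\end{cases}
$$

In this environment, then, the two-stage description holds for a patient DM only if search deteriorates. Under a stationary technology, the number of better alternatives that she tries and abandons grows without bound. Logarithmic growth of costs is enough to reverse the conclusion.

The result rests on a formula for the probability that a good alternative is kept. Consider an alternative whose quality exceeds the index of the $m$-th search by a suitable margin. The probability that its own index never falls to that level is, up to a vanishing error,

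$$
\min\left\{1,\ \frac{\log(1+c_m)}{\log\log\frac1{1-\delta}}\right\}.
$$

We obtain this formula without solving for the optimal stopping rule. Screening an alternative consists of many stages that are rescaled copies of one another. These stages almost commute, and commutation determines the derivative of the value function, which is the probability we seek.

Section 2 presents the model. Section 3 contains the results and the central step of the argument. Section 4 discusses two variations, and Section 5 concludes. The remaining proofs are in the Appendix.

### 1.1 Relation to the literature

Maximization within the consideration set is assumed by Masatlioglu, Nakajima, and Ozbay (2012) and Manzini and Mariotti (2014). It also holds in the satisficing model of Caplin, Dean, and Martin (2011), where examining an alternative reveals its value. We ask when it emerges from gradual learning.

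We take the optimal policy from Fershtman and Pavan (2020). The stationary case is closely related to Banks and Sundaram (1992). Eventual-purchase theorems (Armstrong, 2017; Choi, Dai, and Kim, 2018; Fershtman and Pavan, 2020; Greminger, 2022) identify the chosen alternative as the one with the highest *effective* value. We study its rank in *true* value.

Incomplete learning at a fixed discount factor is established by Rothschild (1974) and Brezzi and Lai (2000). Aghion, Bolton, Harris, and Jullien (1991) study the effect of patience on learning, and Russo (2021) approximates patient Gittins indices under Gaussian priors.

Work on bandits with infinitely many arms is mostly concerned with regret. Following Berry et al. (1997), Bonald and Proutière (2013) and Chan and Hu (2018) give asymptotically optimal rules for models in which noise vanishes at the highest quality. Those rules are designed to reject good arms only rarely. Wang, Audibert, and Munos (2008) and Bayati et al. (2020) allow noise at the top and bound regret up to logarithmic factors. That it can be optimal to discard good candidates when new ones are cheap is known from models with two quality levels (Chandrasekaran and Karp, 2014). To our knowledge, earlier work contains neither the limit law of the rank nor the threshold for search costs.

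Our proofs use three classical tools: sequential tests of power one (Robbins, 1970), the information bound on sample sizes used by Lai and Robbins (1985), and the correlation inequality of Harris (1960).

## 2 Learning about an endogenous set of alternatives

### 2.1 Framework

Time is discrete and the discount factor is $\delta$. The consideration set is initially empty. In each period the DM searches, explores one alternative in the set, or takes an outside option that pays zero.

The $m$-th search costs $c_m$ and adds alternative $m$. The costs are finite, do not depend on $\delta$, and satisfy $0\le c_1\le c_2\le\cdots$. The technology is *stationary* if they are constant.

Alternative $i$ has an unknown quality $\theta_i\in[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. Qualities are independent, with a common density that is Lipschitz and strictly positive on this interval. Each exploration of $i$ yields an observed payoff equal to $\theta_i$ plus independent Gaussian noise with mean zero and known, positive variance. We choose units so that the variance is one. We regard all qualities and noise terms as drawn in advance, so every alternative has a payoff sequence whether or not it is found.

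The *gap* of an alternative is $x=\bar\theta-\theta\in[0,b]$, where $b=\bar\theta-\underline\theta$. Let $f$ and $F$ be its density and distribution function, and put $f_0=f(0)$ and $g=f/f_0$. Let $Y_t$ be $t\bar\theta$ minus the sum of the first $t$ payoffs. Under $P_x$, the law given the gap $x$, the process $Y$ is a Gaussian random walk with drift $x$. Throughout,

$$
r=1-\delta,\qquad L=\log(1/r),\qquad \lambda=\log L .
$$

Limits are taken as $\delta\to1$ unless stated otherwise. The letter $C$ denotes positive constants that do not depend on $\delta$, and $\log^+z=\log\max\{1,z\}$.

### 2.2 Optimal policy

Let $I_t$ be the Gittins index of an alternative after $t$ explorations. For a *tolerance* $\varepsilon>0$, consider exploring one alternative against a safe flow payoff $\bar\theta-\varepsilon$. The expected gain from a stopping time $\tau\in\{0,1,\dots,\infty\}$ is $f_0\Pi_\varepsilon(\tau)$, where

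$$
\Pi_\varepsilon(\tau)=\int_0^b(\varepsilon-x)\,E_x\!\left[\frac{1-\delta^\tau}{r}\right]g(x)\,dx,
\qquad G(\varepsilon)=\sup_\tau\Pi_\varepsilon(\tau). \tag{1}
$$

By Gittins (1979), the supremum is attained by

$$
\tau_\varepsilon=\inf\{t\ge0:I_t\le\bar\theta-\varepsilon\},
$$

and the same stopping criterion is optimal after any history. We call the alternative *retained at $\varepsilon$* if $\tau_\varepsilon=\infty$, and *dropped at $\varepsilon$* otherwise. Write $p_x(\varepsilon)=P_x(\tau_\varepsilon=\infty)$. Both $G(\varepsilon)$ and $\tau_\varepsilon$ are nondecreasing in $\varepsilon$.

We use two results of Fershtman and Pavan (2020). By their Theorem 1, it is optimal to select in each period the option with the highest index, with ties resolved in favor of search.$^1$ By their Corollary 6, under a stationary or deteriorating technology the index of a search is computed as if no further search were possible. Here this means that the $m$-th search has index $I^S_m=\bar\theta-\varepsilon_m$, where

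$$
\delta f_0\,G(\varepsilon_m)+\varepsilon_m=c_m+\bar\theta . \tag{2}
$$

In particular, $0<\varepsilon_1\le\varepsilon_2\le\cdots$. The DM follows this policy, resolving ties between alternatives in favor of the lowest label. Let $N$ be her total number of searches.

**Lemma 1.** *(a) The index $I_t$ is at least the posterior mean of $\theta$, is a strictly decreasing function of $Y_t$ for $t\ge1$, and converges almost surely to $\theta$. In particular, $p_x(\varepsilon)=0$ for $x>\varepsilon$.*

*(b) Almost surely on $\{1\le N<\infty\}$, the DM eventually explores a single alternative $i^*$ in every period. It is retained at $\varepsilon_{N+1}$. Every other alternative in the consideration set is dropped at $\max\{x_{i^*},\varepsilon_N\}$.*

$^1$ A search with a negative index is never made. For each $\delta$, the cost sequence can therefore be truncated so that expected flow payoffs are bounded and that theorem applies.

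## 3 Eventual choice

### 3.1 The rank of the chosen alternative

The rank of $i^*$ in the final consideration set is

$$
R=1+\#\{j\le N:\theta_j>\theta_{i^*}\}.
$$

For $m\ge3$, we measure the growth of search costs by

$$
\gamma_m=\frac{\log(1+c_m)}{\log\log m}.
$$

**Theorem 1.** *In the model of Section 2.1, $1\le N<\infty$ almost surely when $\delta$ is close enough to one. Moreover, as $\delta\to1$:*

*(i) $\Pr(R=1)\to1$ if and only if $\liminf_{m\to\infty}\gamma_m\ge1$.*

*(ii) If $\lim_{m\to\infty}\gamma_m=\gamma\in(0,1)$, then for every $j\ge1$,*

$$
\Pr(R=j)\longrightarrow\sum_{k\ge j}\frac{\gamma(1-\gamma)^{k-1}}{k}.
$$

*In particular, $\Pr(R=1)\to\gamma\log(1/\gamma)/(1-\gamma)$.*

*(iii) If $\lim_{m\to\infty}\gamma_m=0$, then $R\to\infty$ in probability.*

For example, if $c_m=\sqrt{\log m}$, the probability of choosing the best alternative considered tends to $\log2$.

Part (ii) has a simple reading. The DM behaves as if she had an aspiration level but recognized an alternative above it only with probability $\gamma$. She meets a geometric number of such alternatives and keeps the last, whose rank among them is uniform.

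### 3.2 The probability of retention

The next result explains where $\gamma$ comes from.

**Theorem 2.** *In the model of Section 2.1, fix $\eta\in(0,1)$. Uniformly over $m\ge1$ and gaps $x\le(1-\eta)\varepsilon_m$,*

$$
p_x(\varepsilon_m)=\min\left\{1,\frac{\log(1+c_m)}{\lambda}\right\}+o(1).
$$

When costs grow slowly, the DM makes roughly $r^{-1/2}$ searches. For such $m$ we have $\log\log m\approx\lambda$, so the retention probability is close to $\min\{1,\gamma_m\}$.

**Proof of Theorem 2.** Step 1 finds the retention probability in a scale-invariant screening problem. Step 2 connects that problem to (1). Step 3 shows that good alternatives are rarely dropped late. The last two steps are in the Appendix.

**Step 1.** Extend $Y$ to continuous time, as a Brownian motion with drift $x$ under $P_x$. Given a *prize* $M\ge0$ and a *length* $\ell\ge0$, choose $B,T>0$ with $B^2T=e^\ell$ and define

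$$
\Phi(M,\ell)=\sup_\tau\left\{M\,P_0(\tau>T)-\int_{T^{-1/2}}^{B}x\,E_x[\tau\wedge T]\,dx\right\}, \tag{3}
$$

where $\tau$ ranges over stopping times of $Y$. The first term rewards keeping a perfect alternative until $T$. The integral, which we call the *screening cost*, charges for time spent on inferior alternatives.

Replacing $Y_t$ by $Y_{a^2t}/a$ multiplies drifts by $a$ and divides times by $a^2$, leaving both terms unchanged. Hence $\Phi$ does not depend on the choice of $B$ and $T$. Also $0\le\Phi(M,\ell)\le M$, and $\Phi$ is nondecreasing and $1$-Lipschitz in $M$.

The next two lemmas are proved in the Appendix. The first says that the value of the later stages acts as the prize for the earlier ones. The second evaluates a short stage.

**Lemma 2.** *Uniformly over $M\le2L^2$ and $\ell+\ell'\le2L$,*

$$
\Phi\big(\Phi(M,\ell'),\ell\big)-C\lambda^2\le\Phi(M,\ell+\ell')\le\Phi\big(\Phi(M,\ell')+C\lambda^2,\ell\big)+o(1).
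$$

**Lemma 3.** *Uniformly over $M\le2L^2$ and $D\in[\lambda^3,2\lambda^3]$,*

$$
M-\Phi(M,D)=D\big(\log^+M+O(\log\lambda)\big).
$$

Together they determine the behavior of every nearly optimal rule.

**Lemma 4.** *Let $L\le M\le L^2$ and $\ell\le L$. If $\tau$ attains $V=\Phi(M,\ell)$ to within $C\lambda^2$, then, uniformly,*

$$
P_0(\tau>T)=\frac{\log^+V}{\log M}+O\!\left(\frac{\log\lambda}{\lambda}\right).
$$

**Proof of Lemma 4.** Write $s=P_0(\tau>T)$, $D=\lambda^3$, and $h(\cdot)=\Phi(\cdot,D)$. Using the same rule with another prize $M'$ gives

$$
\Phi(M',\ell)\ge V+s(M'-M)-O(\lambda^2). \tag{4}
$$

Applying Lemma 2 to the lengths $\ell$ and $D$ in both orders gives

$$
\Phi\big(h(M'),\ell\big)=h\big(\Phi(M',\ell)\big)+O(\lambda^2)\qquad(M'\le2L^2). \tag{5}
$$

First take $M'=h(M)$ in (4). By (5), the left side is $h(V)+O(\lambda^2)$, so

$$
s\,\big(M-h(M)\big)\ge V-h(V)-O(\lambda^2).
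$$

Dividing by $D$ and using Lemma 3 yields $s\log M\ge\log^+V-O(\log\lambda)$.

Next, by continuity and Lemma 3, there is $M_+\in[M,M+\lambda^5]$ with $h(M_+)=M$. Let $V_+=\Phi(M_+,\ell)$, which lies in $[V,V+\lambda^5]$. By (5), $V=h(V_+)+O(\lambda^2)$. Taking $M'=M_+$ in (4) therefore gives

$$
s\,\big(M_+-h(M_+)\big)\le V_+-h(V_+)+O(\lambda^2).
$$

Lemma 3 now yields $s\log M\le\log^+V+O(\log\lambda)$. Since $\log M\ge\lambda$, the two bounds prove the lemma. ∎

### 3.3 Implications for search and choice

The proof of Theorem 1 also gives the following results.

**Corollary 1.** *Suppose search costs are bounded, as under a stationary technology. For every $\eta>0$ there is $a>0$ such that*

$$
\liminf_{\delta\to1}\ \Pr\!\left(R\ge\frac{a\lambda}{\log\lambda}\right)\ge1-\eta .
$$

*Moreover, $\min_{j\le N}x_j/x_{i^*}\to0$ in probability.*

The chosen quality is close to $\bar\theta$ when the DM is patient. By Corollary 1, almost all of the remaining shortfall could have been removed by an alternative she tried and abandoned.

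**Corollary 2.** *Suppose $\gamma_m\to\gamma\in(0,1)$. Then $\Pr(i^*=N)\to1$, the ratio $x_{i^*}/\varepsilon_1$ is asymptotically uniform on $[0,1]$, and $\gamma f_0\varepsilon_1N$ is asymptotically exponential with mean one.*

To first order, $\varepsilon_1$ is the same for all cost sequences (see (A.5)). Halving $\gamma$ thus doubles the scale of the consideration set without changing the limit distribution of the chosen gap.

## 4 Two variations

The failure to choose the best alternative requires both an endogenous set and gradual learning.

**Exogenous consideration sets.** Suppose the DM is given a fixed number $n\ge2$ of alternatives and cannot search. Let $x<x'$ be the two smallest gaps. As in Lemma 1(b), if the best alternative is not chosen, it is dropped at $x'$. For fixed $x$ and $x'$, the probability of this tends to zero by Lemma 5 in the Appendix. Dominated convergence gives $\Pr(R=1)\to1$.

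**Immediate resolution of uncertainty.** Suppose instead that one exploration reveals quality, as in Weitzman (1979). A new alternative has a higher index than the search that produced it, so it is explored at once. The DM then knows the quality of everything she has considered. She settles on the best element, whatever the nondecreasing cost sequence.

## 5 Concluding remarks

In the environment studied here, patience does not by itself make choice from an optimally formed consideration set maximal. Search must also become more expensive, and logarithmic growth is the threshold. Below it, an observer who treats the chosen alternative as better than all others considered errs with a probability that does not vanish.

The results concern limits, and our error bounds shrink very slowly. For stationary technologies we give a lower bound on the rank, not its exact order. The proofs rely on Gaussian noise and on a density that is positive at a finite upper endpoint. They do not cover other priors or signal structures.

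## A Proofs

We begin with four standard tools.

*Total variation.* For $x\ge0$ and any event $\mathcal A$ determined by the path of $Y$ up to time $t$,

$$
|P_x(\mathcal A)-P_0(\mathcal A)|\le x\sqrt t. \tag{A.1}
$$

*Harris's inequality.* Two events that are both decreasing in the same independent real random variables are nonnegatively correlated. By Lemma 1(a), an event requiring the index to stay above a given level at given times is decreasing in the increments of $Y$.

*Tests.* Given $0<u\le v$, $\kappa\in(0,1/2]$, and $\alpha\in(0,1/e]$, let $z_1,\dots,z_J$ be the points $u,u(1+\kappa),u(1+\kappa)^2,\dots$ that lie in $[u,v]$. Put $A=\log(J/\alpha)$. The *test for $[u,v]$* is

$$
\rho=\inf\{t:z_jY_t-z_j^2t/2\ge A\text{ for some }j\}.
$$

For $x\le0$, each process $\exp(z_jY_t-z_j^2t/2)$ is a supermartingale, so $P_x(\rho<\infty)\le\alpha$.

For $x\in[u,v]$, choose $j$ with $z_j\le x<(1+\kappa)z_j$. Then $\rho$ is at most the time at which a Brownian motion with drift $\mu=x-z_j/2$ reaches $a=A/z_j$. This time has mean $a/\mu$ and variance $a/\mu^3$. Hence

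$$
E_x\rho\le\frac{2A}{(1-\kappa^2)x^2},\qquad E_x\rho^2\le\frac{20A^2}{x^4}. \tag{A.2}
$$

The *standard test* has $\kappa=1/2$ and $\alpha=L^{-2}$. We use it only when $\log(v/u)\le L$, so that $A=O(\lambda)$.

*Rounding.* The DM can implement any continuous stopping time rounded up to an integer. She interpolates her observations with independent Brownian bridges, whose law does not depend on $x$. Such randomization does not raise the value of a stopping problem.

**Proof of Lemma 1.** (a) Let $\mu_t$ be the posterior mean of $\theta$. The definition of the Gittins index gives

$$
0\le I_t-\mu_t\le E\big[\,|\theta-\mu_t|\ \big|\ Y_t\big]/r .
$$

Posterior consistency then implies $I_t\to\theta$.

Fix a safe payoff $v$. The gain from optimal stopping at state $(t,y)$ is $W=\max\{0,Q\}$, where

$$
Q(t,y)=\mu_t(y)-v+\delta E[W(t+1,Y_{t+1})\mid Y_t=y],
$$

and $Q$ has the sign of $I_t-v$. The posterior density of $x$ is proportional to $f(x)e^{xy-x^2t/2}$, so it increases strictly with $y$ in the likelihood-ratio order. By value iteration, $W$ is nonincreasing in $y$. Thus $Q$ is strictly decreasing in $y$, and so is the index.

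(b) Alternatives have indices above $\underline\theta>0$, so some alternative is explored infinitely often. Qualities are almost surely distinct, so by (a) there is only one such alternative, $i^*$. Had its index ever been at most $I^S_{N+1}$, it would never have been explored again. Hence it is retained at $\varepsilon_{N+1}$.

Let $j\ne i^*$ be in the set. Its final index is at most the limit of the index of $i^*$, so $j$ is dropped at $x_{i^*}$. If $j<N$, its index was at most $I^S_N$ at the last search. If $j=N$, then $i^*$ had an index at most $I_N^S$ at the last search, and so did $j$ when $i^*$ was resumed. In both cases $j$ is dropped at $\varepsilon_N$. ∎

**Proof of Lemma 2.** Take $B=1$, $S=e^\ell$, and $T=e^{\ell+\ell'}$. The *early* problem has horizon $S$ and gaps in $[S^{-1/2},1]$. The *late* problem has horizon $T$ and gaps in $[T^{-1/2},S^{-1/2}]$. Their lengths are $\ell$ and $\ell'$.

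*Lower bound.* Take a rule within $1$ of optimal for the late problem with prize $M$, and take its minimum with the standard test for the late gaps. The resulting rule $\tau_2$ is within $3$ of optimal and satisfies $e_x:=E_x[\tau_2\wedge T]\le C\lambda/x^2$. Let $\tau_1$ be any rule for the early problem. Put $q_1=P_0(\tau_1>S)$ and $q_2=P_0(\tau_2>T)$.

Follow $\tau_1$ until $S$. If it has not stopped, apply $\tau_2$ to the subsequent increments. Let $\tau$ be the minimum of this rule and the standard test $\rho$ for $[S^{-1/2},1]$, run from time zero. Then $P_0(\tau>T)\ge q_1q_2-L^{-2}$, and, using (A.1),

$$
E_x[\tau\wedge T]\le
\begin{cases}
S+(q_1+x\sqrt S)\,e_x & \text{for late gaps},\\
E_x[\tau_1\wedge S]+E_x[\rho^2]/S & \text{for early gaps}.
\end{cases}
$$

After multiplying by $x$ and integrating, the terms $S$, $x\sqrt S\,e_x$, and $E_x[\rho^2]/S$ contribute at most $1/2$, $C\lambda$, and $C\lambda^2$. Therefore

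$$
\Phi(M,\ell+\ell')\ge q_1\Phi(M,\ell')-\int_{S^{-1/2}}^1xE_x[\tau_1\wedge S]\,dx-C\lambda^2 .
$$

Now take the supremum over $\tau_1$.

*Upper bound.* Fix $\tau$. For each path $\omega$ up to $S$ on which $\tau>S$, the remaining time $\tau^\omega=\tau-S$ is a stopping time of the later increments. Replace it by $\infty$ when it exceeds $T-S$, and then take the minimum with the standard test for the late gaps. Call the result $\tilde\tau^\omega$, and put $e_x(\omega)=E_x[\tilde\tau^\omega\wedge T]$. Then

$$
P_0(\tilde\tau^\omega>T)\ge P_0(\tau^\omega>T-S)-L^{-2},
$$

$$
e_x(\omega)\le\min\big\{C\lambda/x^2,\ E_x[\tau^\omega\wedge(T-S)]+S\big\}.
$$

Let $X$ be the set of late gaps below $S^{-1/2}/L$, which may be empty. The other late gaps contribute at most $C\lambda^2$ to the screening cost of $\tilde\tau^\omega$. The definition of $\Phi$ thus gives

$$
M P_0(\tau^\omega>T-S)-\int_Xx\,e_x(\omega)\,dx\le\Phi(M,\ell')+C\lambda^2 .
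$$

By (A.1) and the two bounds on $e_x(\omega)$,

$$
\int_XxE_x[\tau\wedge T]\,dx\ \ge\int_XxE_x[1_{\{\tau>S\}}e_x]\,dx\ \ge\int_XxE_0[1_{\{\tau>S\}}e_x]\,dx-\frac{C\lambda}{L}.
$$

Average the first of these two displays over $\omega$ under $P_0$ and combine it with the second. The objective of $\tau$ in (3) is then at most

$$
P_0(\tau>S)\big(\Phi(M,\ell')+C\lambda^2\big)-\int_{S^{-1/2}}^1xE_x[\tau\wedge S]\,dx+\frac{C\lambda}{L}.
$$

This proves the upper bound. ∎

**Proof of Lemma 3.** Take $B=1$ and $T=e^D$. The quantity $M-\Phi(M,D)$ is the infimum of the *loss*, defined as $MP_0(\tau\le T)$ plus the screening cost.

For the upper bound, use the test for $[T^{-1/2},1]$ with $\kappa=1/\lambda$ and $\alpha=1/(M+e)$. Here $J=O(\lambda^4)$, so $A=\log^+M+O(\log\lambda)$. By (A.2), the loss is at most $1+AD/(1-\lambda^{-2})$, as required.

The lower bound is trivial if $M\le\lambda^6$. Otherwise, it suffices to consider rules with loss at most $D\log M$. For these, $P_0(\tau\le T)\le e^{-H}$, where

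$$
H=\log\frac{M}{D\log M}=\log M+O(\log\lambda),\qquad 4\le H\le3\lambda .
$$

Let $\beta=P_x(\tau\le T)$. The relative entropy of $P_x$ with respect to $P_0$, up to time $\tau\wedge T$, equals $x^2E_x[\tau\wedge T]/2$. It is at least $\beta H-\log2$, by the data-processing inequality applied to $\{\tau\le T\}$. It is also at least $(1-\beta)x^2T/2$.

Suppose $x^2T\ge\lambda^3$. Using the first bound when $1-\beta\le1/\lambda$, and the second otherwise, we get $x^2E_x[\tau\wedge T]/2\ge H-4$. Integrating over these gaps shows that the screening cost is at least

$$
(H-4)(D-3\log\lambda)=D\big(\log M+O(\log\lambda)\big).\qquad∎
$$

**Proof of Theorem 2: Steps 2 and 3.**

**Step 2.** Define the full-information counterpart of $G$ by

$$
K(\varepsilon)=\frac1r\int_0^b(\varepsilon-x)^+g(x)\,dx .
$$

For $\varepsilon\le b$, it lies between constant multiples of $\varepsilon^2/r$, and $K(\varepsilon)\sim\varepsilon^2/(2r)$ when $\varepsilon\to0$. Call $\varepsilon$ *critical* if $L\le K(\varepsilon)\le L^2$. From now on, fix

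$$
B=L^{-3},\qquad T=\lceil r^{-1}L^{-10}\rceil,\qquad \ell_0=\log(B^2T)=L-16\lambda+o(1),
$$

and let $s(\varepsilon)=P_0(\tau_\varepsilon>T)$. Critical tolerances satisfy $\varepsilon\sqrt T\le2L^{-4}$.

Let $\Psi(\tau)$ be the objective in (3) with prize $K=K(\varepsilon)$. We claim that, uniformly over critical $\varepsilon$,

$$
\Phi(K,\ell_0)-C\lambda^2\le G(\varepsilon)\le\Psi(\tau_\varepsilon)+o(1). \tag{A.3}
$$

*The right inequality.* For $x\le\varepsilon$, (A.1) gives

$$
E_x[1-\delta^{\tau_\varepsilon}]\le P_x(\tau_\varepsilon>T)+rT\le s(\varepsilon)+3L^{-4}.
$$

These gaps therefore contribute at most $Ks(\varepsilon)+o(1)$ to (1). All other gaps contribute nonpositive amounts. For $x\in[T^{-1/2},B]$,

$$
(x-\varepsilon)\,g(x)\,\frac{1-\delta^\tau}{r}\ge(1-CL^{-3})\,x\,(\tau\wedge T).
$$

Since $G\ge0$, the screening cost of $\tau_\varepsilon$ is $O(L^2)$. The factor $1-CL^{-3}$ thus changes it by $o(1)$.

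*The left inequality.* Take $\tau$ with $\Psi(\tau)\ge\max\{0,\Phi(K,\ell_0)-1\}$. Its screening cost is at most $L^2$. We may set $\tau=\infty$ whenever $\tau>T$. Let $\rho$ be the standard test for $[\sqrt r,b]$, applied to $Y_t-\varepsilon t$, and use $\lceil\tau\wedge\rho\rceil$ in (1).

For $x\le\varepsilon$, the probability of never stopping is at least $P_0(\tau>T)-2L^{-4}-L^{-2}$. These gaps contribute at least $KP_0(\tau>T)-2$. For larger gaps we use $(1-\delta^t)/r\le\min\{t,1/r\}$ and divide the losses into three parts.

- Rounding, together with the gaps in $[\varepsilon,\varepsilon+\sqrt r]$, costs $O(1)$.
- On $[\varepsilon+\sqrt r,T^{-1/2}]\cup[B,b]$, the integrand is at most $C\lambda/(x-\varepsilon)$ by (A.2). Its integral is $O(\lambda^2)$.
- On $[T^{-1/2},B]$, we have $\tau\wedge\rho\le\tau\wedge T+\rho^2/T$, $x-\varepsilon\ge x/2$, and $g\le1+CL^{-3}$. By (A.2), the loss is at most the screening cost of $\tau$ plus $O(\lambda^2)$.

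This proves (A.3). It follows that $\tau_\varepsilon$ is within $O(\lambda^2)$ of optimal in (3), and that $G(\varepsilon)=\Phi(K,\ell_0)+O(\lambda^2)$. Since $G\le K$, Lemma 4 gives

$$
s(\varepsilon)=\frac{\log^+G(\varepsilon)}{\lambda}+O\!\left(\frac{\log\lambda}{\lambda}\right)\qquad\text{whenever }L\le K(\varepsilon)\le2L\lambda . \tag{A.4}
$$

*Locating the tolerances.* We need a bound for small prizes. Suppose a rule in a problem of length $\ell$ reaches beyond the horizon with $P_0$-probability $q$. By (A.1), under each gap $x$ in that problem it lasts beyond $q^2/(4x^2)$ with probability at least $q/2$. Its screening cost is therefore at least $\ell q^3/16$. A positive objective requires $q\le4\sqrt{M/\ell}$, so

$$
\Phi(M,\ell)\le4M^{3/2}\ell^{-1/2}.
$$

Fix $\eta\in(0,1)$. Split $\ell_0$ into equal lengths $D\in[\lambda^3,2\lambda^3]$ and put $M_k=\Phi(K,kD)$. Lemmas 2 and 3 give

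$$
M_k-M_{k+1}=D\big(\log^+M_k+O(\log\lambda)\big).
$$

If $K=(1+\eta)L\lambda$, the total decrease is at most $(1+o(1))L\lambda$. Hence $G(\varepsilon)/L\to\infty$ by (A.3).

If $K=(1-\eta)L\lambda$, each step lowers $M_k$ by at least $(1-o(1))D\lambda$ while $M_k\ge L$, and by at least $D\lambda/6$ while $M_k\ge L^{1/5}$. Thus $M_k<L^{1/5}$ for some $k$ with $kD\le(1-\eta+o(1))L$. By (A.3), Lemma 2, and the bound for small prizes,

$$
G(\varepsilon)\le\Phi\big(2L^{1/5},\ell_0-kD\big)+o(1)\longrightarrow0 .
$$

Since $\eta$ is arbitrary, comparison with (2) and then (A.4) shows that, uniformly over $m$ with $c_m\le L$,

$$
\varepsilon_m\sim\sqrt{2rL\lambda},\qquad s(\varepsilon_m)=\frac{\log(1+c_m)}{\lambda}+O\!\left(\frac{\log\lambda}{\lambda}\right). \tag{A.5}
$$

In particular, $\varepsilon_1$ is critical and $G(\varepsilon_1)$ is bounded away from zero. As $G\le Ks+o(1)$ by (A.3),

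$$
s(\varepsilon_1)\ge1/(CL^2). \tag{A.6}
$$

**Step 3.** Let $T_\varepsilon=T$ if $\varepsilon$ is critical, and $T_\varepsilon=0$ if $K(\varepsilon)>L^2$.

**Lemma 5.** *Fix $\eta\in(0,1)$. Uniformly over $\varepsilon$ with $K(\varepsilon)\ge L$ and gaps $x\le(1-\eta)\varepsilon$,*

$$
P_x\big(I_t\le\bar\theta-\varepsilon\text{ for some }t\ge T_\varepsilon\big)\longrightarrow0 .
$$

**Proof of Lemma 5.** The event is impossible if $\varepsilon\ge b$, so let $\varepsilon<b$. Condition on $Y_{T_\varepsilon}=y$. The posterior density is proportional to

$$
w(x)=g(x)\,e^{xy-x^2T_\varepsilon/2}.
$$

If $K>L^2$, then $w=g$. In the critical case we may assume $|y|\le\sqrt{T\lambda}$, which has probability $1-o(1)$ uniformly over $x\le\varepsilon$. Then $w/g\to1$ uniformly on $[0,\varepsilon]$, and $w\le C\sqrt L$ everywhere. Also $w(x)\le Ce^{-x^2T/4}$ for $x\ge4\sqrt{\lambda/T}$.

Let $\tau\ge0$ be the number of further explorations until the index is at most $\bar\theta-\varepsilon$. This rule is optimal for the posterior, so it minimizes

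$$
\frac1r\int_0^\varepsilon(\varepsilon-x)E_x[\delta^\tau]\,w(x)\,dx+\int_\varepsilon^b(x-\varepsilon)E_x\!\left[\frac{1-\delta^\tau}{r}\right]w(x)\,dx .
$$

Compare it with the rounded test for $[\sqrt r,b]$, with $\kappa=1/2$ and $\alpha=1/K$, applied to the further increments of $Y_t-\varepsilon t$. Here $A=O(\log K)$. By (A.2), the minimum is at most

$$
C+C\sup w+C\log K\int_{\{\varepsilon+\sqrt r\le x\le b\}}\frac{w(x)}{x-\varepsilon}\,dx .
$$

This is $O(L\log K)$ if $K>L^2$, and $O(\sqrt L\,\lambda^2)$ in the critical case. In both cases it is $o(K)$. Hence

$$
\int_0^\varepsilon(\varepsilon-x)E_x[\delta^\tau]\,dx=o(\varepsilon^2).
$$

By Lemma 1(a), $E_x[\delta^\tau]$ is nondecreasing in $x$, so it tends to zero uniformly over $x\le(1-\eta)\varepsilon$. Since $\delta^{1/r}\ge1/4$, we get $P_x(\tau\le1/r)\to0$.

It remains to treat times $t\ge1/r$, for which we drop the conditioning. The posterior density is within constant factors of the normal density with mean $Y_t/t$ and variance $1/t$, truncated to $[0,b]$. The posterior mean of the gap is therefore at most $(Y_t/t)^++C/\sqrt t$. By time inversion of Brownian motion,

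$$
P_x\Big(\sup_{t\ge1/r}Y_t/t\ge(1-\eta/2)\varepsilon\Big)\le e^{-\eta^2\varepsilon^2/(8r)} .
$$

Because $\varepsilon^2/r\to\infty$, with probability tending to one the posterior mean of the gap stays below $\varepsilon$ at all these times. The index then stays above $\bar\theta-\varepsilon$. ∎

Let $\varepsilon\ge\varepsilon_1$ be critical. By (A.1) and (A.6), $P_x(\tau_\varepsilon>T)=(1+o(1))s(\varepsilon)$ for $x\le\varepsilon$. Lemmas 1(a) and 5, with Harris's inequality, give uniformly

$$
p_x(\varepsilon)\le(1+o(1))s(\varepsilon)\ \text{ for all }x,\qquad p_x(\varepsilon)\ge(1-o(1))s(\varepsilon)\ \text{ for }x\le(1-\eta)\varepsilon . \tag{A.7}
$$

It follows that, uniformly over all $\varepsilon\ge\varepsilon_1$ and gaps $x\le(1-\eta)\varepsilon$,

$$
p_x(\varepsilon)=\min\{1,\log^+G(\varepsilon)/\lambda\}+o(1). \tag{A.8}
$$

If $K(\varepsilon)\le2L\lambda$, this follows from (A.4) and (A.7). At $K(\varepsilon)=2L\lambda$ we have $G/L\to\infty$, and hence $s\to1$. Monotonicity of $G$ and $s$ then covers the larger critical tolerances, and Lemma 5 covers the rest.

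Finally, set $\varepsilon=\varepsilon_m$. If $K(\varepsilon_m)\le2L\lambda$, then (2) gives $\log^+G(\varepsilon_m)=\log(1+c_m)+O(1)$. Otherwise both $G(\varepsilon_m)$ and $c_m$ exceed $L$. In either case (A.8) is the statement of Theorem 2. ∎

**Proof of Theorem 1.** Let $m_-=\lceil r^{-1/4}\rceil$, $m_+=\lceil r^{-1}\rceil$, and $\varepsilon_\pm=\varepsilon_{m_\pm}$. Note that $\log\log m_\pm=\lambda+O(1)$. Call an alternative *eligible* if its gap is at most $\varepsilon_+$.

Since $\varepsilon_1\to0$, the DM searches at least once. By (A.6) and (A.7), each alternative is retained at $\varepsilon_1$ with probability at least $\varepsilon_1/(CL^2)$. She never searches after finding such an alternative, so $N<\infty$ almost surely. With probability tending to one, the first such alternative has a label below $m_+$, and then $N<m_+$.

*Part (ii).* By (A.5), $\varepsilon_\pm\sim\varepsilon_1$ and $s(\varepsilon_\pm)\to\gamma$. The eligible alternatives, in order of their labels, form an i.i.d. sequence. For each of them, (A.7) shows that the pair

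$$
\big(x/\varepsilon_1,\ 1\{\text{retained at }\varepsilon_-\}\big)
$$

converges in law to a uniform variable on $[0,1]$ and an independent Bernoulli($\gamma$) variable. It also shows that the probability of being retained at $\varepsilon_+$ but not at $\varepsilon_-$ tends to zero.

Let $i$ be the first alternative retained at $\varepsilon_-$, and suppose it is the $Z$-th eligible one. Then $\Pr(Z=k)\to\gamma(1-\gamma)^{k-1}$. Also $m_-F(\varepsilon_+)\to0$. Thus, with probability tending to one, $m_-<i<m_+$ and all earlier alternatives are dropped at $\varepsilon_+$.

On this event $N\le i$, because the index of $i$ stays above $I^S_{i+1}$. Lemma 1(b) then rules out every earlier alternative, so $i^*=N=i$. Any better alternative is eligible. In the limit, $R$ is therefore the rank of the last of $Z$ independent uniform variables that are independent of $Z$. This is the stated law.

*Part (i), sufficiency.* Let $\varepsilon^\circ=\min\{\varepsilon_-,r^{1/3}\}$, which is at least $\varepsilon_1$. The hypothesis, (2), and Step 2 give $G(\varepsilon^\circ)\ge L^{1-o(1)}$. By (A.8), for each $\eta\in(0,1/2]$,

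$$
p_x(\varepsilon)\to1\quad\text{uniformly over }\varepsilon\ge\varepsilon^\circ\text{ and gaps }x\le(1-\eta)\varepsilon . \tag{A.9}
$$

We first find the order of $N$. Let $n_0$ be the least $n$ with $nF(\varepsilon_{n+1})\ge1$. If $n_0=1$, then $N=R=1$, so assume $n_0\ge2$. Then $F(\varepsilon_{n_0})\le2/n_0$, and Lemma 1 gives

$$
\Pr(N\le n)\le2n/n_0\qquad(n<n_0).
$$

Moreover, $\varepsilon_{n_0+1}\ge\varepsilon^\circ$, because either $n_0+1\ge m_-$ or $F(\varepsilon_{n_0+1})\ge r^{1/4}$. By (A.9), each alternative is retained at $\varepsilon_{n_0+1}$ with probability at least $1/(Cn_0)$. If alternative $i$ is so retained, then $N\le\max\{i,n_0\}$. Hence $\Pr(N>un_0)\le e^{-u/C}$ for integers $u\ge2$.

Call $j\le un_0$ a *contender* if $F(x_j)\le u^2/n_0$. The expected number of contenders is at most $u^3$. Consider three events.

1. We have $N\le un_0$, and the best alternative in the final set is a contender. The complement has probability at most $C/u$. This follows from the bounds on $N$, and from the fact that the first $\lceil n_0/u\rceil$ alternatives include a contender with probability at least $1-e^{-u}$.
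2. No contender $j$ and alternative $i\le un_0$ satisfy $x_j<x_i<x_j/(1-\eta)$. By a union bound, the complement has probability at most $Cu^6\eta$.
3. We have $\max\{x_{i^*},\varepsilon_N\}\ge\varepsilon^\circ$. Otherwise $N<m_-$ and one of the first $m_-$ gaps is below $r^{1/3}$, which has probability $o(1)$.

Suppose all three occur and $R>1$. By Lemma 1(b), some contender $j$ is dropped at $\max\{x_j/(1-\eta),\varepsilon^\circ\}$. By (A.9), this has probability at most $u^3\,o(1)$. Therefore

$$
\limsup\Pr(R>1)\le C/u+Cu^6\eta .
$$

Let $\eta\to0$ and then $u\to\infty$.

The remaining parts use the fact that the choice barely discriminates among very good alternatives.

**Lemma 6.** *For $\delta$ close to one, every $n\ge0$, every event $\mathcal H$ determined by the qualities and payoff sequences of alternatives $1,\dots,n$, and every $\eta\in(0,1/2]$,*

$$
\Pr\big(\mathcal H,\ i^*>n,\ x_{i^*}\le\eta\varepsilon_1\big)\le C\eta\Pr(\mathcal H).
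$$

**Proof of Lemma 6.** Fix $i>n$ and condition on the qualities and payoff sequences of all other alternatives. These determine whether the $i$-th search occurs. Suppose it does, and let $a(x)$ be the conditional probability that $i^*=i$ given $x_i=x$.

Imagine deleting $i$ immediately after that search and continuing with the index rule. Let $v$ be the infimum, over later periods, of the highest available index. It does not depend on alternative $i$, and $v\le I^S_i\le I^S_1$. On the actual path, the actions that do not involve $i$ form an initial segment of this imagined sequence. Hence $i$ is not chosen if its index ever falls below $v$, and it is chosen if $\inf_tI_t>v$.

Let $\mathcal A=\{I_t>v\text{ for all }t\le T\}$. We have $I_0>I_1^S$ because $G(\varepsilon_1)>0$, and $I_t$ has no atoms for $t\ge1$ by Lemma 1(a). Thus $a(x)\le P_x(\mathcal A)$.

Now let $x\le\varepsilon_1/2$. If $\mathcal A$ occurs and $I_t>I_1^S$ for all $t\ge T$, then $\inf_tI_t>v$, since $I_t\to\bar\theta-x>I_1^S$. Harris's inequality and Lemma 5 give $a(x)\ge(1-o(1))P_x(\mathcal A)$.

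Finally, $P_0(\mathcal A)\ge s(\varepsilon_1)$. By (A.1) and (A.6), $P_x(\mathcal A)=(1+o(1))P_0(\mathcal A)$. These estimates are uniform, so $a(x)\le2a(x')$ for all $x,x'\le\varepsilon_1/2$. Consequently,

$$
\int_0^{\eta\varepsilon_1}a(x)f(x)\,dx\le C\eta\int_0^{b}a(x)f(x)\,dx .
$$

Integrate over $\mathcal H$ and sum over $i>n$. ∎

*Part (iii).* By (A.5), $\varepsilon_+\sim\varepsilon_1$ and $\bar s:=\max\{s(\varepsilon_+),1/\lambda\}\to0$. Fix $\eta\in(0,1/2]$ and let $n=\lfloor\eta/(\varepsilon_1\bar s)\rfloor$, which is less than $m_+$.

If $N\le n$, then one of the first $n$ alternatives is retained at $\varepsilon_+$. By (A.7), this has probability at most $C\eta$. By Lemma 6, $\Pr(x_{i^*}\le\eta\varepsilon_1)\le C\eta$. The number of gaps below $\eta\varepsilon_1$ among the first $n$ alternatives is binomial, with mean asymptotic to $f_0\eta^2/\bar s\to\infty$. Hence

$$
\Pr\!\left(R\ge\frac{f_0\eta^2}{2\bar s}\right)\ge1-C\eta-o(1). \tag{A.10}
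$$

Since $\eta$ is arbitrary, $R\to\infty$ in probability.

*Part (i), necessity.* Suppose $\gamma_m\le\gamma'<1$ for infinitely many $m$, and let $r=1/m$ along these values. By (A.5), $\varepsilon_+\sim\varepsilon_1$ and $s(\varepsilon_+)\le\gamma'+o(1)$.

Let $n=\lfloor1/\varepsilon_1\rfloor$. Let $\mathcal H$ be the event that exactly one of the first $n$ alternatives is eligible, that its gap is below $\eta\varepsilon_1$, and that it is dropped at $\varepsilon_+$. By (A.7),

$$
\liminf\Pr(\mathcal H)\ge f_0\,\eta\,(1-\gamma')\,e^{-f_0}>0 .
$$

On $\mathcal H\cap\{N<m_+\}$, Lemma 1(b) gives $i^*>n$, so that eligible alternative belongs to the final set. Lemma 6 yields

$$
\Pr(R>1)\ge(1-C\eta)\Pr(\mathcal H)-o(1).
$$

For small $\eta$, this is bounded away from zero. ∎

**Proof of Corollary 1.** With bounded costs, (A.5) gives $\bar s=O(\log\lambda/\lambda)$, and the first claim follows from (A.10). In the proof of part (iii), we have $N>n$ and $x_{i^*}>\eta\varepsilon_1$ with probability at least $1-C\eta$. Since $n\varepsilon_1\to\infty$, we also have $\min_{j\le n}x_j/\varepsilon_1\to0$ in probability. This gives the second claim. ∎

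**Proof of Corollary 2.** The proof of part (ii) shows that $i^*=N=i$ with probability tending to one, and that $x_i/\varepsilon_1$ is asymptotically uniform. The label $i$ is geometric, with success probability

$$
\int_0^bp_x(\varepsilon_-)f(x)\,dx\sim\gamma f_0\varepsilon_1
$$

by (A.7). This gives the exponential limit. ∎
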